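# Counting Wins Is Instance-Optimal for Risk-Averse Finite-Time Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a risk-averse explore-then-commit bandit, the player looks for the arm most likely to have the largest total reward over $M$ exploitations. It is known that $O(M\Delta^{-2}\ln(1/\epsilon))$ experiments suffice, where $\Delta$ is the gap in winning probability and $\epsilon$ is the error. We prove that this many are necessary on *every* two-armed instance without ties, for every $M$ and with no assumption on the reward laws. The same holds for any fixed number of independent arms. For two arms we also determine the order of the sample complexity with ties, and of the best error exponent without ties. These rates are attained by only counting wins. At small gaps, seeing the rewards saves at most a factor 3. Near instances with a symmetric reward difference, when independence is not assumed, the sharp factor is 2. The proofs rest on a converse to the subadditivity of entropy. If independent variables are conditioned on their sum exceeding a threshold, an event of probability $p\le 1/2$, then the relative entropies of the marginals add up to $\Theta(\ln(1/p))$, with universal constants. This extends the level-one lower bound of Keller and Klein from the uniform Boolean cube to all product measures.

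## I. Introduction

Some decisions, such as a treatment or a one-time investment, can be tested many times but carried out only a few times. Yekkehkhany et al. [1] model them as bandits with an experimentation phase followed by $M$ exploitations of one arm. The target is the arm with the highest probability of collecting the largest total. They show that $O(M\Delta^{-2}\ln(K/\epsilon))$ experiments per arm suffice for $K$ arms. They also observe in a simulation that doubling $M$ at a fixed gap roughly doubles the number of experiments.

Their bound can be met by cutting the data into blocks of length $M$ and recording the winner of each block. This keeps one label from $KM$ real numbers. The estimators of [1] instead recombine the observations in all possible ways, and one might expect a large gain from doing so on favorable reward laws. A worst-case lower bound cannot rule this out, and a practitioner faces one particular instance. We therefore ask how many experiments each instance requires.

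**Contributions:** We show that there are no favorable reward laws.

1. For two arms, the optimal number of experiments on every instance is $\Theta(Md\Delta^{-2}\ln(1/\epsilon))$, where $d$ is the probability that the totals differ. For a fixed number of independent arms without ties it is $\Theta(M\Delta^{-2}\ln(1/\epsilon))$ (Theorem 3).
2. For two arms without ties and a fixed budget, the best error exponent is $\Theta\big(\frac1M\ln\frac1{1-\Delta^2}\big)$ (Theorem 4).
3. At small gaps, counting wins loses at most a factor 3. In the symmetric case described in Theorem 5, it loses at most a factor 2, and this is sharp.
4. These results follow from inequalities for threshold events of arbitrary independent sums (Theorems 1 and 2), which are of separate interest.

**Organization of the Paper:** Section II reviews earlier work, and Section III sets up the problem. Section IV proves the inequalities for sums, and Section V applies them to bandits. Section VI lists what remains open. The proof of the sharp constant is in the Appendix.

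## II. Related Work

Selection of the most probable winner by counting wins goes back to Bechhofer et al. [2]. Miller et al. [3] improved on it by comparing all combinations of observations from independent systems. Yang and Zhang [4] give instance-dependent bounds for $M=1$ in exponential families. Their complexity, like that of Kaufmann et al. [5], is an optimization over alternative instances. We evaluate the order of the corresponding optimization for unrestricted laws and all $M$.

The estimators of [1] are U-statistics [6] whose order grows with $M$. Minsker [7] and Ritzwoller and Syrgkanis [8] bound the deviations of such statistics through their linear projections. We need a lower bound on that projection, uniform in the law and the order.

On the uniform Boolean cube, such bounds concern the level-one Fourier weight of halfspaces. Gotsman and Linial [9] proved that levels zero and one carry at least half of the weight; see [10] for a recent improvement. Keller and Klein [11] proved the bound $cp^2\ln(1/p)$ for halfspaces of measure $p$, settling a conjecture of [12]. These proofs use moment and tail properties of random signs that fail for general summands. Balsubramani [13] computes how $\ln(1/p)$ divides between marginal entropy and dependence in the central limit regime. Hahn and Klass [14] study the precision of exponential bounds for arbitrary i.i.d. sums, which is related to Theorem 1(b).

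We use Feige's inequality [16], change of measure [5], and mixture martingales [17]. Conditioning on unordered pairs to pass from a product space to a cube is also standard; compare [15].

## III. Problem Statement

An instance $\nu$ is the law of a reward vector $(R_1,\dots,R_K)\in\mathbb R^K$. As in [1], there are two models. In the *independent model* $\nu$ is a product measure, and in the *dependent model* it is arbitrary. One experiment reveals one sample of $\nu$.

Let $R_k^M$ be the total of arm $k$ over $M$ independent samples. Arm $k$ *wins* if $R_k^M\ge R_l^M$ for all $l$, and $p_k$ is the probability of this event. An instance is *tie-free* if exactly one arm wins almost surely. Suppose $k^*=\arg\max_k p_k$ is unique. For $l\ne k^*$ put
$$h_l=\mathbb 1\{k^*\text{ wins}\}-\mathbb 1\{l\text{ wins}\},\qquad \Delta_l=\mathbb Eh_l,\qquad d_l=\mathbb E|h_l|.$$
For two arms we drop the subscript.

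**Definition 1.** A sequential algorithm is *$\epsilon$-correct* if, on every instance of the model, it commits to a suboptimal arm with probability at most $\epsilon$, and it stops almost surely whenever the best arm is unique. The complexity $N^*(\nu,\epsilon)$ is the infimum, over $\epsilon$-correct algorithms, of the expected number of experiments on $\nu$.

A lower bound on $N^*$ thus applies even to an algorithm designed for $\nu$.

Throughout, $c,C>0$ are universal constants, $D$ is relative entropy, and $\mathrm{kl}$ is its binary version. For a bounded function $h$ of independent variables $X_1,\dots,X_n$, the *level-one weight* is
$$W(h)=\sum_i\mathbb E\psi_i^2,\qquad \psi_i=\mathbb E[h\mid X_i]-\mathbb Eh.$$
The Hoeffding decomposition $h=\sum_{I\subseteq[n]}h_I$ is orthogonal and satisfies $\mathbb E[h\mid X_J]=\sum_{I\subseteq J}h_I$. Writing $W_k=\sum_{|I|=k}\mathbb Eh_I^2$, we have $W=W_1\le\mathbb Eh^2$.

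In the independent model, the variables are the $KM$ rewards. In the dependent model with two arms, they are the $M$ reward differences.

### A. Illustrative Example

**Example 1.** Let the reward differences be $X_i=\xi_ie^{LU_i}$, with independent uniform signs $\xi_i$ and $U_i$ uniform on $[0,1]$. Let $S=X_1+\dots+X_M$ and $h=\operatorname{sgn}S$. As $L\to\infty$, the largest term decides the sign. Hence
$$\mathbb E[h\mid X_1]\to\xi_1U_1^{M-1},\qquad W(h)\to\frac{M}{2M-1}.$$

The argument of [9] bounds $W(h)$ below by $(\mathbb E|S|)^2/\mathbb ES^2$, which tends to zero here. Nevertheless $W(h)$ stays large. This example will turn out to be extremal among symmetric laws as $M\to\infty$.

## IV. Threshold Events of Independent Sums

Let $X_1,\dots,X_n$ be independent real variables with laws $P_i$, joint law $P$ and sum $S$. A *halfspace* is an event $A=\{S>t\}$ or $A=\{S\ge t\}$.

### A. The Entropy of the Marginals

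**Theorem 1.** *Let $A$ be a halfspace with $p=P(A)\in(0,1/2]$, and let $\mu_i$ be the law of $X_i$ given $A$.*

*(a) We have*
$$c\ln\frac1p\le\sum_{i=1}^nD(\mu_i\|P_i)\le\ln\frac1p .$$
*In particular, $W(\mathbb 1_A)\ge cp^2\ln(1/p)$.*

*(b) If $p<1/2$, there is a product measure $Q$ with*
$$Q(A)>\frac12,\qquad D(Q\|P)\le C\ln\frac1{4p(1-p)},$$
*and with $Q_i=Q_j$ whenever $P_i=P_j$.*

The proof uses three lemmas. Write $\phi(x)=x\ln x-x+1$.

**Lemma 1.** *If $g$ is bounded and monotone, and $S'$ is an independent copy of $S$, then*
$$\mathbb E|g(S)-g(S')|\le60\sqrt{W(g(S))}.$$

*Proof.* Take $g$ nondecreasing. Let $X'$ be an independent copy of $X$, and put $w_i=|X_i-X_i'|/2$. Given the unordered pairs $\{X_i,X_i'\}$, we can write $S=s+Z$ and $S'=s-Z$, where $s$ is fixed and $Z=\sum\xi_iw_i$ with independent uniform signs. Put $\hat g_i=\mathbb E_\xi[\xi_ig(S)]\ge0$.

Choose $b\ge0$ with
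$$P(\|w\|_2<2b)\le\tfrac1{16}\le P(\|w\|_2\le2b).$$
Set $v_i=\min(w_i/b,1)$, read as $\mathbb 1\{w_i>0\}$ if $b=0$. We claim that
$$\sum_i\mathbb Ev_i^2\le24,\qquad \mathbb E|g(S)-g(S')|\le12\sum_i\mathbb E[v_i\hat g_i].\tag{1}$$
Since $v_i\xi_i$ is a centered function of the $i$th pair, $\mathbb E[v_i\hat g_i]=\mathbb E[v_i\xi_i\psi_i]$. The lemma then follows from (1) by Cauchy–Schwarz.

For the first claim, let $Y_i=\min(w_i/(2b),1)^2$, with the same convention. Then $v_i^2\le4Y_i$, and
$$\tfrac1{16}\le P\Big(\sum Y_i\le1\Big)\le e\,\mathbb Ee^{-\sum Y_i}\le\exp\Big(1-(1-e^{-1})\sum\mathbb EY_i\Big).$$
Thus $\sum\mathbb EY_i\le6$.

Both sides of the second claim are integrals over the level sets of $g$. So we may assume that $g$ is the indicator of an upper ray. Flipping $\xi_i$ then changes $g(S)$ with probability $2\hat g_i$. Let $B=\{g(S)\ne g(S')\}$. We first show that
$$P_\xi(B)\le6\sum_iv_i\hat g_i\qquad\text{whenever }\|w\|_2\ge b.\tag{2}$$
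If $b=0$, this follows by flipping the signs one at a time. Suppose $b>0$, and let $I=\{i:w_i>b\}$.

*Case $I=\emptyset$.* The event $B$ is increasing in $|Z|$. The bound $\mathbb E_\xi Z^4\le3\|w\|_2^4$ gives $\mathbb E_\xi|Z|\ge\|w\|_2/\sqrt3$. Therefore
$$b\sum v_i\hat g_i=\mathbb E_\xi[Zg(S)]=\tfrac12\mathbb E_\xi[|Z|\mathbb 1_B]\ge\frac b{2\sqrt3}P_\xi(B).$$

*Case $I\ne\emptyset$.* Fix $j\in I$, and put $Z_0=\sum_{i\notin I}\xi_iw_i$. Let $B_0$ be the event that flipping all signs outside $I$ changes $g(S)$. Then $P_\xi(B)\le P_\xi(B_0)+2\sum_{i\in I}\hat g_i$. Since $\sum_{i\notin I}w_i\hat g_i=\frac12\mathbb E_\xi[|Z_0|\mathbb 1_{B_0}]$, we have
$$P_\xi(B_0,\,|Z_0|>b)\le2\sum_{i\notin I}v_i\hat g_i .$$
On $B_0\cap\{|Z_0|\le b\}$, the sums before and after the flip lie on opposite sides of the threshold and are less than $2w_j$ apart. Flipping $\xi_j$ changes $g$ at one of these two sign vectors. This event therefore has probability at most $4\hat g_j$, and (2) follows.

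Finally, $P(\|x-X'\|_2<2b)\le1/4$ for every fixed $x$, because two independent copies in this ball have $\|w\|_2<2b$. Let $q\le1/2$ be the probability of the rarer value of $g(S)$. Then
$$P(B,\,\|w\|_2<b)\le q/2\le P(B)/2.$$
Together with (2), this proves (1). ∎

**Lemma 2.** *Let $H=\sum_iD(\mu_i\|P_i)$. There is a product measure $Q$ with $Q(A)\ge1/150$ and $D(Q\|P)\le3H$, and with $Q_i=Q_j$ whenever $P_i=P_j$.*

*Proof.* To split atoms, write $X_i$ as its quantile function applied to a uniform variable $U_i$, and work with the $U_i$. This leaves $H$ unchanged, and mapping back can only decrease $D(Q\|P)$. Let $\mu=P(\cdot\mid A)$. Let $u_i$ be the $\mu$-median of $U_i$, and $m_i$ the value of $X_i$ at $u_i$.

Take the least $b\ge0$ with $\sum_i\mu(X_i>m_i+b)\le1/10$. Splitting atoms in a common proportion gives upper intervals $E_i\subseteq(u_i,1)$ such that

- $X_i\ge m_i+b$ on $E_i$, and $X_i\le m_i+b$ off $E_i$;
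- the numbers $e_i=\mu_i(E_i)$ sum to $1/10$.

Let $G=\{U_i\notin E_i\text{ for all }i\}$, so $\mu(G)\ge0.9$. Let $\mu_i'$ be the marginals of $\mu'=\mu(\cdot\mid G)$, and define
$$Q_i=(1-e_i)\mu_i'+\mu_i|_{E_i}.$$

*Entropy.* Let $\bar P_i,\bar\mu_i$ be $P_i,\mu_i$ conditioned on $E_i^c$. By the chain rule for the partition $\{E_i,E_i^c\}$, it suffices to prove $D(\mu_i'\|\bar P_i)\le3D(\bar\mu_i\|\bar P_i)$.

Split $\bar\mu_i$ according to whether all other coordinates avoid their sets $E_j$. Its density with respect to $\bar P_i$ becomes $\theta g+(1-\theta)\tilde g$, where $\theta\ge0.9$ and $g$ is the density of $\mu_i'$. Both densities $g,\tilde g$ are nondecreasing, since $A$ is increasing. If $\theta=1$ we are done. Otherwise put $k=\theta g+1-\theta$. Gibbs' inequality and Chebyshev's association inequality give
$$D(\bar\mu_i\|\bar P_i)\ge\int(\theta g+(1-\theta)\tilde g)\ln k\,d\bar P_i\ge\int k\ln k\,d\bar P_i=\int\phi(k)\,d\bar P_i .$$
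The formula $\phi(1+z)=z^2\int_0^1\frac{1-s}{1+sz}\,ds$ shows that $\phi(1+\theta z)\ge\frac{\theta^2}2\phi(1+z)$ for $z\ge-1$. As $\theta^2/2>1/3$, the entropy bound follows.

*Probability.* Under $\mu'$ each $X_i$ is bounded above and $S\ge t$, so each $X_i$ is bounded. Put $a_i=\mathbb E_{\mu'}X_i$. Since $\mu'(A)=1$, the event $\{S\ge\sum a_i\}$ is contained in $A$. Also $0.4\le\mu'(U_i>u_i)\le5/9$, so $a_i\le m_i+5b/9$.

Feige's inequality [16, Theorem 1] states that independent nonnegative $Y_i$ with means at most 1 satisfy
$$P\Big(\sum Y_i<\sum\mathbb EY_i+\delta\Big)\ge\min\Big\{\frac\delta{1+\delta},\frac1{13}\Big\}\qquad(\delta>0).$$
Let $\beta=\max_i(m_i+b-a_i)$. Apply this with $Y_i=(m_i+b-X_i)/\beta$ and $\delta=1/12$. For independent $X_i\sim\mu_i'$ and any index set $J$, we get
$$\Pr\Big(\sum_{i\in J}(X_i-a_i)\ge-\beta/12\Big)\ge1/13.\tag{3}$$
If $\beta=0$, (3) is trivial.

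Under $Q$, let $I=\{i:U_i\in E_i\}$. Given $I$, the other coordinates are independent with laws $\mu_i'$. There are two cases.

- If $\beta\le2b$, each $i\in I$ has $X_i-a_i\ge4b/9\ge\beta/12$. Moreover $Q(I\ne\emptyset)\ge1-e^{-0.1}>0.09$.
- If $\beta>2b$, an index $j$ attaining $\beta$ has $m_j-a_j>\beta/2$. Moreover $Q(I=\emptyset,\,U_j>u_j)\ge0.36$.

In either case, applying (3) to the remaining coordinates gives $Q(A)\ge0.09/13>1/150$. ∎

**Lemma 3.** *Let $|h|\le1$, $W=W(h)$ and $0<\lambda\le1/4$. The product measure with factors $Q_i=(1-\lambda\psi_i)P_i$ satisfies*
$$\mathbb E_Qh\le\mathbb Eh-\lambda(1-\lambda)W,\qquad D(Q\|P)\le\lambda^2W,\qquad D(P\|Q)\le(\tfrac12+2\lambda)\lambda^2W.$$

*Proof.* Write $\prod(1-\lambda\psi_i)=1-\lambda\sum\psi_i+\rho$. Orthogonality gives $\mathbb E\rho^2\le e^{\lambda^2W}-1-\lambda^2W\le\lambda^4W^2$. The first bound follows because $\mathbb E[h\sum\psi_i]=W$. The other two follow from $\phi(1-z)\le z^2$ and $-\ln(1-z)\le z+(\frac12+|z|)z^2$, applied to $z=\lambda\psi_i$, for which $|z|\le2\lambda\le1/2$. ∎

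*Proof of Theorem 1.* (a) Since $P$ is a product, $H\le D(\mu\|P)=\ln(1/p)$.

If $p\le1/300$, Lemma 2 and data processing give $3H\ge\mathrm{kl}(1/150,p)\ge c\ln(1/p)$. If $p>1/300$, note that the density of $\mu_i$ is at most $1/p$, and that $\phi(x)\ge p(x-1)^2/2$ on $[0,1/p]$. Lemma 1 gives $W(\mathbb 1_A)\ge(p/60)^2$, so
$$H\ge W(\mathbb 1_A)/(2p)\ge p/7200\ge c\ln(1/p).$$
Finally, $\phi(x)\le(x-1)^2$ gives $W(\mathbb 1_A)\ge p^2H$.

(b) By Lemma 1, $W(\mathbb 1_A)\ge w_0:=9000^{-2}$ under any product measure that gives $A$ probability in $[1/150,1/2]$.

If $1/2-p\le w_0/8$, apply Lemma 3 to $h=-\mathbb 1_A$ with $\lambda=(1-2p)/W$. This gives $Q(A)>1/2$ and $D(Q\|P)\le(1-2p)^2/w_0$, as required.

Otherwise it suffices to reach entropy $C(1+\ln(1/p))$. Start from the measure of Lemma 2. Apply Lemma 3 with $\lambda=1/4$ repeatedly, until $A$ has probability above $1/2$. Each step adds at least $3w_0/16$, so the number of steps is universally bounded. For $u\ge0$ and $v\in[\frac12,\frac32]$,
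$$\phi(uv)=v\phi(u)+u\phi(v)+(u-1)(v-1)\le4\phi(u)+2u(v-1)^2 .$$
Here we used $\phi(u)\ge(u-1)^2/4$ on $[\frac12,2]$ and $\phi(u)\ge|u-1|/4$ elsewhere. Applying this in each coordinate shows that a step changes the entropy relative to $P$ from $x$ to at most $4x+1$. All constructions treat coordinates with equal laws alike. ∎

### B. Explicit and Sharp Constants

**Theorem 2.** *Let $A$ be a halfspace and $f=2\cdot\mathbb 1_A-1$.*

*(a) We always have $W(f)\ge\frac13-3(\mathbb Ef)^2$.*

*(b) If the $X_i$ are i.i.d. and symmetric and $P(S=0)=0$, then $W(\operatorname{sgn}S)\ge\frac12$. No larger constant holds for all $n$.*

*Proof.* (a) Fix $J\subseteq[n]$. Write the sums over $J$ and its complement as nonincreasing functions of independent uniform variables $u,v$. Then $A$ becomes a down-set of the unit square. Its column heights $a(u)$ and row lengths $b(v)$ satisfy $\int a^2=\iint_A2v$ and $\int b^2=\iint_A2u$. Hence
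$$\mathbb E\big(\mathbb E[f\mid X_J]\big)^2+\mathbb E\big(\mathbb E[f\mid X_{J^c}]\big)^2=2+8\iint_A(u+v-1)\ge\frac23 .\tag{4}$$
Averaging over all $J$ gives $\sum_k2^{-k}W_k\ge1/3$. The left side is at most $W_0+W_1/2+(1-W_0-W_1)/4$, which proves (a).

(b) If $n\le4$, add zero variables to make $n=4$, and average (4) over the three splits into pairs. As $W_0=0$, this gives $W_1+W_2/3\ge2/3$, and so $W_1\ge1/2$. The case $n\ge5$ is proved in the Appendix. Sharpness follows from Example 1. ∎

## V. The Number of Experiments before Commitment

### A. Fixed Confidence

**Algorithm 1 (counting wins).**

*Input:* $\epsilon$ and weights $\alpha_r=1/(r(r+1))$ for $r\ge1$.

*Experimentation phase:* Run blocks of $M$ experiments. For block $j$, let $Y_j^{kl}=\mathbb 1\{k\text{ wins}\}-\mathbb 1\{l\text{ wins}\}$. After block $m$, eliminate arm $l$ if, for some arm $k$,
$$\sum_{r\ge1}\alpha_r\prod_{j\le m}\big(1+2^{-r}Y_j^{kl}\big)\ge K/\epsilon .$$

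*Exploitation:* When at most one arm remains, commit to it, or to any arm if none remains.

**Theorem 3.** *Let $\epsilon\le1/4$ and $M\ge1$, and let $\nu$ be any instance with a unique best arm.*

*(a) For two arms, in either model,*
$$c\,\frac{Md}{\Delta^2}\ln\frac1\epsilon\le N^*(\nu,\epsilon)\le C\,\frac{Md}{\Delta^2}\ln\frac1\epsilon .$$

*(b) For $K$ independent arms,*
$$cM\max_{l\ne k^*}\frac{d_l^2}{\Delta_l^2}\ln\frac1\epsilon\le N^*(\nu,\epsilon)\le CM\max_{l\ne k^*}\frac{d_l}{\Delta_l^2}\ln\frac K\epsilon .$$

*The upper bounds use only the winners of the blocks. With $\Gamma=\max_ld_l/\Delta_l^2$, Algorithm 1 needs no knowledge of $\nu$ and uses at most $CM\Gamma\ln(K\ln(e\Gamma)/\epsilon)$ experiments in expectation.*

*Proof. Upper bounds.* If $l$ is optimal, each statistic that could eliminate it is a nonnegative supermartingale starting at 1. Ville's inequality and a union bound show that $l$ survives with probability at least $1-\epsilon$.

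For $l\ne k^*$, choose $r$ with $\lambda=2^{-r}\in(\Delta_l/(8d_l),\Delta_l/(4d_l)]$. Then
$$\mathbb E\big(1+\lambda Y^{k^*l}\big)^{-1}\le1-\lambda\Delta_l+2\lambda^2d_l\le e^{-1/(16\Gamma)}.$$
So $l$ survives $m$ blocks with probability at most $K(\alpha_r\epsilon)^{-1}e^{-m/(16\Gamma)}$. A union bound and a tail sum give the stated cost, since $2^r\le8\Gamma$. For the bounds on $N^*$, give this $r$ weight $1/2$ in the statistic for $(k^*,l)$, keeping the other weights positive with total $1/2$. The algorithm remains $\epsilon$-correct.

*Lower bounds.* Fix $l$, drop the subscript, and put $W=W(h)$. Suppose $\nu'$ belongs to the model and $\mathbb E_{\nu'}h<0$. Then $k^*$ is suboptimal under $\nu'$. Wald's identity and data processing, as in [5], give
$$N^*(\nu,\epsilon)\,D(\nu\|\nu')\ge\mathrm{kl}(1-\epsilon,\epsilon)\ge c\ln(1/\epsilon).\tag{5}$$

If $\Delta\le W/8$, apply Lemma 3 with $\lambda=2\Delta/W$. The tilt is the same in each of the $M$ samples. It therefore defines such a $\nu'$, with $MD(\nu\|\nu')\le4\Delta^2/W$.

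Otherwise, add a constant $L$ to the reward of arm $l$ with probability $\eta$, where $(1-\eta)^M=1/(1+2\Delta)$. As $L\to\infty$, $\mathbb E_{\nu'}h\to-\Delta/(1+2\Delta)$. Since $\nu'\ge(1-\eta)\nu$, we have $MD(\nu\|\nu')\le2\Delta$.

In both cases,
$$N^*(\nu,\epsilon)\ge cM\,\frac{\max(W,\Delta)}{\Delta^2}\ln\frac1\epsilon .$$
If $\Delta\ge d/2$ we are done. So assume $\Delta<d/2$. Then $h$ takes each of the values $\pm1$ with probability at least $d/4$.

For (b), let $\bar h(s,t)$ be the conditional mean of $h$ given the totals $s,t$ of arms $k^*,l$. Thus
$$\bar h(s,t)=\operatorname{sgn}(s-t)\,P\big(\text{all other totals}\le\max(s,t)\big).$$
This function is nondecreasing in $s$ and nonincreasing in $t$. Its positive and negative parts each have mean at least $d/4$, so an independent copy satisfies $\mathbb E|\bar h-\bar h'|\ge d/4$.

Resample the two totals one at a time. By monotonicity, the expectation over the unchanged total can be moved inside the absolute value. Each of the two resulting terms is at most $60\sqrt W$, by Lemma 1 applied to the conditional mean of $h$ given one total. Hence $W\ge(d/480)^2$, which proves (b).

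For (a), $h=\operatorname{sgn}S$ for an independent sum $S$ in either model. Lemma 1 gives $W\ge(d/240)^2$, which suffices if $d\ge1/10$.

Suppose $d<1/10$. Since $P(S=0)=1-d$, each $X_i$ has an atom $x_i$ of mass $1-\delta_i\ge1-d$. Moreover $P(S-X_i=-x_i)\ge1-2d$. On $\{X_i\ne x_i\}$ we thus have $|\mathbb E[h\mid X_i]|\ge1-4d$, so $|\psi_i|\ge1-5d\ge1/2$. If $\sum x_i=0$, then $\sum\delta_i\ge d$. If not, then $\sum\delta_i\ge1-d\ge d$. Hence $W\ge d/4$. ∎

**Corollary 1.** *On every tie-free instance with $K$ independent arms and gap $\Delta=\min_l\Delta_l$,*
$$N^*(\nu,\epsilon)=\Theta\big(M\Delta^{-2}\ln(1/\epsilon)\big),$$
*with constants depending only on $K$.*

Indeed, $d_l=p_{k^*}+p_l\ge1/K$. So the linear growth in $M$ at a fixed gap, seen numerically in [1], holds in order for all such instances.

### B. Fixed Budget

A sequence of rules $\hat k_N$, each using $N$ experiments, is *consistent* if its error probability tends to zero on every instance of the model with a unique best arm.

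**Theorem 4.** *In either model, let $\nu$ be a tie-free two-armed instance with $0<\Delta<1$. Every consistent sequence satisfies*
$$\limsup_{N\to\infty}\frac1N\ln\frac1{P_\nu(\hat k_N\ne k^*)}\le\frac CM\ln\frac1{1-\Delta^2}.$$
*A majority vote over disjoint blocks has error at most $(1-\Delta^2)^{\lfloor N/M\rfloor/2}$.*

*Proof.* The second statement is Chernoff's bound. For the first, let $A$ be the halfspace on which the worse arm has the strictly larger total. Its probability $p$ satisfies $4p(1-p)=1-\Delta^2$. Theorem 1(b) gives an instance $\nu'$ of the model in which that arm is the unique best, with $MD(\nu'\|\nu)\le C\ln\frac1{1-\Delta^2}$. For $B=\{\hat k_N\ne k^*\}$, data processing gives
$$ND(\nu'\|\nu)\ge P_{\nu'}(B)\ln\frac1{P_\nu(B)}-\ln2 .$$
Consistency gives $P_{\nu'}(B)\to1$. ∎

### C. The Value of Seeing the Rewards

Let $T^*(\nu)=\liminf_{\epsilon\to0}N^*(\nu,\epsilon)/\ln(1/\epsilon)$.

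**Theorem 5.** *Consider tie-free two-armed instances in either model. As $\Delta\to0$, uniformly in $M$ and $\nu$,*
$$T^*(\nu)=\big(2W(h)+o(1)\big)\frac M{\Delta^2},$$
*while an algorithm seeing only block winners attains $(2+o(1))M/\Delta^2$. The ratio of the two costs is at most $3+o(1)$.*

*In the dependent model, fix $M$ and let the instances converge in total variation to one with $R_1-R_2$ symmetric. Then the ratio is at most $2+o(1)$, and no smaller constant holds for all $M$.*

*Proof.* Theorem 2(a) gives $W=W(h)\ge1/3-o(1)$. For the lower bound on $T^*$, use Lemma 3 with $\lambda=(1+\sqrt\Delta)\Delta/W$ in the first inequality of (5).

For the upper bound, take $r$ blocks, so that each variable of $h$ has $r$ independent values. Let $U$ be the average of $h$ over all choices of one value per variable, as in the decoupled statistic of [8]. It is unbiased for $\mathbb Eh$ on every instance of the model. Under $\nu$,
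$$W/r\le\mathbb EU^2=\sum_kr^{-k}W_k\le\Delta^2+W/r+r^{-2}.$$
Choose $r=\lceil\Delta^{-1/2}\rceil$ and $\lambda=\Delta/\mathbb EU^2=o(1)$. Commit to $k^*$ when the product of independent copies of $1+\lambda U$ reaches $2/\epsilon$. Run Algorithm 1 at level $\epsilon/2$ in parallel, and stop when either rule stops. By Ville's inequality the combination is $\epsilon$-correct.

We have $\mathbb E\ln(1+\lambda U)\ge(\frac12-\lambda)\Delta^2/\mathbb EU^2$. Wald's identity therefore gives
$$T^*\le(2+o(1))\,rM\,\mathbb EU^2/\Delta^2=(2W+o(1))M/\Delta^2.$$
With $r=1$ and $\lambda=\Delta$, the same rule sees only winners and has $\mathbb EU^2=1$.

The ratio is thus $1/W+o(1)$. For fixed $M$, $W$ is continuous in total variation, so Theorem 2(b) gives the symmetric case. For sharpness, slightly bias the signs in Example 1. ∎

## VI. Conclusion and Future Work

For two arms, the horizon and the winning probabilities determine the cost of experimentation up to universal constants, whatever the reward laws. The reason is that the marginals of a halfspace carry a constant fraction of its entropy under every product measure.

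Three questions remain open. Without the symmetry assumption, the best constant in Theorem 5 lies between 2 and 3, and we conjecture that it is 2. For many independent arms without ties, the bounds of Theorem 3(b) can differ by a factor of order $K$ as $\epsilon\to0$. Our lower bounds do not cover three or more dependent arms.

## Appendix

*Proof of Theorem 2(b) for $n\ge5$.* We prove a stronger statement on finite spaces, with ties allowed.

Let $J$ be a finite set of types and $\Omega=\{0\}\cup\{\pm j:j\in J\}$. Let $\omega_1,\dots,\omega_n$ be i.i.d., with $P(+j)=P(-j)=\rho_j/2$ and the remaining mass at $0$. Put $\pi_0=P(0)^n$. Weights $y\in\mathbb R^J$ assign the value $\pm y_j$ to $\pm j$ and the value $0$ to $0$. Let $S_y$ be the sum of the $n$ values.

Call $f:\Omega^n\to[-1,1]$ *admissible* if it is odd, invariant under permutations, and satisfies $fS_y=|S_y|$ for some strictly positive $y$. If this identity holds only almost surely, we redefine $f$ as $\operatorname{sgn}S_y$ on null configurations. We claim that every admissible $f$ satisfies
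$$F:=2W(f)+\pi_0^2\ge1.\tag{6}$$
To deduce the theorem, round $|X_i|$ to finer and finer finite sets of positive values. Then $\pi_0=0$, and the signs of the rounded sums converge to $\operatorname{sgn}S$ in $L^2$.

Put $\psi_j=\frac12\mathbb E[f(+j,\omega_2,\dots)-f(-j,\omega_2,\dots)]$. The difference inside the expectation is pointwise nonnegative. The projection of $f$ onto additive functions is $S_\psi$, and $W=n\sum_j\rho_j\psi_j^2$.

We prove (6) by induction on $|J|$, the empty case being trivial. There are finitely many sign patterns of $S_y$, so the admissible functions form a compact set. Choose $(\rho,f)$ minimizing $F$, with weights $y$, and suppose that $F<1$. By induction, every $\rho_j>0$. Also $\psi\ne0$, because $\mathbb E[fS_y]>0$.

**Step 1: the weights can be taken equal to $\psi$.** Let $\tau_0=\min_{\psi_j>0}y_j/\psi_j$ and $z=y-\tau_0\psi$. We first show that $fS_z=|S_z|$ almost surely.

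If not, there is a largest $\tau<\tau_0$ for which this identity holds with weights $y-\tau\psi$. It fails just beyond $\tau$. Using oddness, some $\omega$ of positive probability therefore satisfies
$$S_{y-\tau\psi}(\omega)=0,\qquad S_\psi(\omega)>0,\qquad f(\omega)>-1.$$
Lower $f$ slightly on the permutations of $\omega$, and raise it equally on their negatives. The new function is admissible. For this change $\delta f$, the first-order change of $W$ is $2\mathbb E[S_\psi\,\delta f]<0$. This contradicts minimality.

Suppose now that $z\ne0$. Then $J_1=\{j:z_j>0\}$ and $J_0=J\setminus J_1$ are both nonempty. Let $\theta=1-\sum_{J_1}\rho_j>0$. Merge the types in $J_0$ into $0$, and replace $f$ by its conditional expectation. This is admissible with weights $z$, so induction gives
$$2n\sum_{J_1}\rho_j\psi_j^2\ge1-\theta^{2n}.$$
Next, condition on no type from $J_1$ occurring. The restriction of $f$ is admissible with weights $y$. Its coefficients $\psi_j'$ satisfy $\psi_j\ge\theta^{n-1}\psi_j'$, by the pointwise nonnegativity above. Induction gives
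$$2n\sum_{J_0}\rho_j\psi_j^2\ge\theta^{2n-1}\big(1-\pi_0^2\theta^{-2n}\big)\ge\theta^{2n}-\pi_0^2 .$$
Adding the two bounds yields $F\ge1$, a contradiction.

Hence $z=0$, and we rescale so that $y=\psi$. Write $S=S_y=\sum X_i$ and $Z=|S-X_1|$. Then
$$W=\mathbb ES^2=\mathbb E|S|,\qquad P(Z<y_j)\le y_j\le1\quad\text{for all }j.\tag{7}$$
Let $x=\max_jy_j$, and put
$$u=1-x,\quad \sigma^2=W/n,\quad v=\mathbb EZ^2=(n-1)\sigma^2,\quad a=\mathbb EZ,\quad \eta=\mathbb E(Z-x)_+ .$$
Jensen's inequality gives $a\le W$.

**Step 2: variation of the law.** Keep $f$ fixed, and replace $P$ by $(1-\delta)P+\delta\,\mathrm{Unif}\{\pm j\}$, where $y_j=x$. Small $\delta$ of both signs are allowed. Under every such law $W\ge\mathbb E[2|S|-S^2]$, with equality at $\delta=0$. The two sides therefore have the same derivative there.

Given $\omega_1=\pm j$, the mean of $|S|$ is $\mathbb E\max(Z,x)=x+\eta$. So $dF/d\delta=0$ reads $2(x+\eta)-x^2-v-W=\pi_0^2$. Equivalently,
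$$F=1-u^2+\sigma^2+2\eta .\tag{8}$$

**Step 3: third moments.** For a uniform sign $\xi$, $t\ge0$ and real $s$,
$$\mathbb E_\xi\big[\xi t\,(s+\xi t)\,|s+\xi t|\big]\le t^2\big(|s|+\max(|s|,t)\big).$$
Indeed, the left side equals $2t^2|s|$ if $|s|\ge t$, and $t(t^2+s^2)$ otherwise. Apply this to each term of $|S|^3=\sum_iX_iS|S|$. Do the same for $Z$, and use Jensen's inequality to restore the missing summand. We obtain
$$\mathbb E|S|^3\le W(a+x+\eta),\qquad \mathbb EZ^3\le v(a+x+\eta).\tag{9}$$

The first bound, (7) and $(\mathbb ES^2)^2\le\mathbb E|S|\,\mathbb E|S|^3$ give $a+\eta\ge u$. Thus $\eta\ge(u-W)_+$. Since $u^2-2(u-W)_+\le W^2$ on $[0,1]$, (8) gives
$$\pi_0^2\ge1-2W-W^2+\sigma^2 .\tag{10}$$

The second bound in (9) implies
$$v-xa\le\sqrt{\eta v(a+\eta)}.\tag{11}$$
To see this, put $A_1=\mathbb E[Z(Z-x)]=v-xa$ and $A_2=\mathbb E[Z^2(Z-x)]\le v(a+\eta)$. We may assume $A_1>0$. Then $\beta=A_2/A_1\ge x$, because $\mathbb E[Z(Z-x)^2]\ge0$. The pointwise inequality
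$$(Z-x)_+\ge Z(Z-x)(2\beta-Z)/\beta^2$$
gives $\eta\ge A_1^2/A_2$, and (11) follows.

**Step 4: contradiction.** Put $\kappa=(a-v)/\sigma^2$ and $g=a-\eta=\mathbb E\min(Z,x)$. By (11) and Cauchy–Schwarz,
$$u^2a^2=(v-xa+\kappa\sigma^2)^2\le(2\eta+\sigma^2)\Big(\frac{v(a+\eta)}2+\kappa^2\sigma^2\Big).$$
By (8), $2\eta+\sigma^2<u^2$, so the last factor exceeds $a^2$. Rearranging gives
$$\kappa(\kappa-a)>(n-1)g/2.\tag{12}$$

Let $\ell(t)=\mathbb E(t-Z)_+$. Since $W-a=\mathbb E\ell(|X_1|)$, we have
$$\kappa\sigma^2=\mathbb E\big[X_1^2-\ell(|X_1|)\big].$$
For each weight $t$, (7) and $P(Z=0)\ge\pi_0$ give $\pi_0t^2\le\ell(t)\le t^2$. Also $t^2-\ell(t)\le t(t-\ell(t))\le tg$. Hence $0\le\kappa\le1-\pi_0$, and $\kappa\sigma^2\le g\,\mathbb E|X_1|\le g\sigma$.

Thus (12) implies $\kappa-a>(n-1)\sigma/2$. Substituting $a=W-(1-\kappa)\sigma^2$ and using $\kappa\le1-\pi_0$ gives
$$\pi_0(1-\sigma^2)+W+c_n\sqrt W<1,\qquad c_n=\frac{n-1}{2\sqrt n}.\tag{13}$$
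Here $c_5>0.89$, and $c_n>1$ for $n\ge6$. Each of the following cases contradicts (13).

- If $W\le0.4$, then (10) gives $\pi_0(1-\sigma^2)\ge\pi_0^2-\sigma^2\ge1-2W-W^2$. Also $W+W^2\le0.89\sqrt W$.
- If $W>0.4$ and $n\ge6$, or if $W\ge0.43$ and $n=5$, then $W+c_n\sqrt W>1$.
- If $0.4<W<0.43$ and $n=5$, then $W+c_5\sqrt W>0.96$ and $\sigma^2<0.1$. Also (10) gives $\pi_0>0.2$.

This proves (6), and with it Theorem 2(b). ∎
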